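# The optimal error of distribution-specific learning under instance-targeted poisoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable binary classification against an adversary who knows the test instance and may corrupt an $\eta$ fraction of the training set. For every hypothesis class and every instance distribution under which it is PAC learnable, we determine the optimal large-sample error exactly. It is the value of a transport problem on the hypothesis class, and it is attained by a learner that certifies its predictions and whose randomness is public. Label flipping and replacement turn out to be equally powerful, while adding or removing examples needs exactly twice the budget.

We use the formula to find the exact error curve for halfspaces on the sphere, and to prove lower bounds against improper learners for all linear classes under all distributions and for all smooth rotation-invariant classes. We then show that familiar complexity measures cannot replace it. No dimension with witnesses of bounded size characterizes the tolerable budget, and all the pairwise distances between $e^d$ hypotheses determine it only up to a factor $\Theta(\sqrt d)$. Finally, not knowing the instance distribution can cost a factor of order the VC dimension $d$ in the budget, even with unlimited data. Recovering this loss takes $\tilde\Theta(d/\eta)$ trusted unlabeled instances.

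## 1 Introduction

A learner that is trained on data from untrusted sources can be manipulated by whoever supplies the data. In an *instance-targeted* poisoning attack, the adversary cares about one test instance and alters a few training examples so that this instance is misclassified. High overall accuracy is no protection, because each instance may be attacked in a different way.

Gao, Karbasi and Mahmoody (2021) formalized PAC learning and certification under such attacks. They showed that every PAC learnable class remains learnable when $o(m)$ of the $m$ examples are corrupted. Hanneke et al. (2022) then settled the worst case over distributions: if an $\eta$ fraction is corrupted, the optimal error is $\Theta(\min\{1,d\eta\})$, where $d$ is the VC dimension.

The lower bound in that result uses a distribution on $d$ shattered points, so it says little about any given task. Indeed, Gao et al. showed that halfspaces under the uniform distribution on the sphere tolerate a fraction of order $1/\sqrt d$, and that proper learners tolerate no more. Without attacks, learning under a fixed distribution is governed by metric entropy (Benedek and Itai, 1991). No counterpart of this theory was known for targeted poisoning.

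**Problem setup.** We are given a class $\mathcal H$ of functions $\mathcal X\to\{\pm1\}$ and a distribution $\mu$ on $\mathcal X$. An unknown target in $\mathcal H$ labels $m$ training instances and a test instance $x$, all drawn from $\mu$. The adversary sees everything and corrupts $\eta m$ training examples. The learner, which may be improper, must then label $x$.

**Main questions.** What is the smallest achievable error for a given pair $(\mathcal H,\mu)$? Does it depend on the form of the attack, or on whether predictions must be certified? Which property of $(\mathcal H,\mu)$ controls it? Can it be achieved without knowing $\mu$?

**Our contribution.** We answer these questions as follows.

*The optimal error.* Take a prior on $\mathcal H$. For a test instance $x$, match as much prior mass as possible between hypotheses that disagree at $x$ but differ on a set of measure at most $r$. Let $T(r)$ be the expected matched mass under the worst prior. Theorem 3.2 shows that the optimal error tends to $T(2\eta)$ at every continuity point of this monotone function. The answer is the same for flipping or replacing $\eta m$ examples and for adding or removing $2\eta m$. It is unaffected by certification and by revealing the learner's randomness. The optimal learner discards some hypotheses, depending on $x$, and minimizes empirical risk over the rest.

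*Linear and rotation-invariant classes.* For halfspaces on the sphere and $\eta\le 1/4$, the optimal error is $\frac12\Pr[|x_1|\le\sin 2\pi\eta]$ (Theorem 3.4). For any linear class under any distribution, the tolerable fraction is between order $1/k$ and order $1/\sqrt k$, where $k$ is the dimension needed to contain most of the data (Theorem 3.6). On the sphere in $\mathbb R^n$, the $1/\sqrt n$ barrier holds for every rotation-invariant class that contains a smooth, roughly balanced function (Theorem 3.7).

*Limits of simpler characterizations.* Ordinary hardness of learning has a witness of bounded size, such as a shattered set or a packing. Vulnerability to poisoning does not. For all $\eta$ and $N$, some class has error almost $1/2$ at budget $\eta$, although any $N$ of its hypotheses can be learned with error $O(\eta')$ at every budget $\eta'$ (Theorem 3.8). The metric of the class is not enough either. Two isometric classes of size $e^d$ can differ in tolerable budget by a factor of order $\sqrt d$, and this is the largest possible gap (Theorem 3.10).

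*Unknown distributions.* One learner competes with all distribution-specific learners if it has $\tilde O(d/\eta)$ trusted unlabeled instances, and against label flipping it needs none. Against removal or replacement, $\Omega(d/\eta)$ are necessary. With none, the tolerable fraction can fall from a constant to $O(1/d)$ (Theorem 3.11).

All of these results are information-theoretic. We make no claim about running time.

### 1.1 Related work

The general positive results of Gao et al. (2021) and Hanneke et al. (2022) vote over disjoint subsamples, following Levine and Feizi (2021). Chornomaz et al. (2025) obtained distribution-independent rates in the agnostic setting. They also showed that private randomness can be made public by a monotone coupling, and our shared random threshold plays the same role. Wang, Levine and Feizi (2022) conjectured that the tolerable fraction is the reciprocal of the clean sample complexity, and proved this for particular tasks.

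Balcan et al. (2022) characterized the stronger requirement that a certified prediction be *correct*, in terms of the disagreement region around the target. That region gives an upper bound on our error, but it can be very loose. For singletons under the uniform distribution on $n\ge 1/\eta$ points, it is the whole domain, while a constant prediction has error $1/n$.

Transport and matching duality describe the optimal risk under *test-time* attacks (Bhagoji, Cullina and Mittal, 2019; Pydi and Jog, 2020). Theorem 3.2 can be read as a reduction to that setting with the roles exchanged: hypotheses are the points being perturbed, and each test instance is a labeling of them. Matching duality also underlies the one-inclusion graph (Haussler, Littlestone and Warmuth, 1994; Asilis et al., 2024), whose leave-one-out argument we use in Section 3.4.

Theorem 3.8 adapts the homology covers with which Arzhantseva, Guentner and Špakula (2012) separated coarse embeddability from amenability. Its notion of dimension is modeled on the finite character property of Ben-David et al. (2019). Golovnev, Pál and Szörényi (2019) showed that knowing $\mu$ can reduce the sample complexity without attacks. The gap in Theorem 3.11 persists as the sample size tends to infinity.

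## 2 Definitions

**Basic definitions and notation.** Let $\rho(h,h')=\mu\{x:h(x)\ne h'(x)\}$. A *$\zeta$-net* is a subset of $\mathcal H$ that comes within distance $\zeta$ of every hypothesis, and $N(\zeta)$ is the smallest size of one. We assume $N(\zeta)<\infty$ for all $\zeta>0$, which is equivalent to PAC learnability under $\mu$ (Benedek and Itai, 1991). We write $D_h$ for the law of $(x,h(x))$ with $x\sim\mu$. We set $\operatorname{sign}(0)=1$, write $C$ for absolute constants, and make the usual measurability assumptions.

**Adversary classes.** As in Gao et al. (2021), the classes $\mathrm{Flip}_b$, $\mathrm{Rep}_b$, $\mathrm{Add}_b$ and $\mathrm{Rem}_b$ may respectively relabel, replace, add or remove up to $b$ examples, and then reorder the result. For such a class $\mathcal A$, let $\mathcal A(\mathcal S)$ be the set of training sets reachable from $\mathcal S$.

**Definition 2.1 (Risk and certification).** For a learner $\mathsf{Lrn}$ with randomness $\omega$, let

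$$\mathrm{Risk}_{\mathcal A}(\mathcal S,\omega,D)=\Pr_{(x,y)\sim D}\big[\exists\,\mathcal S'\in\mathcal A(\mathcal S):\mathsf{Lrn}_\omega(\mathcal S')(x)\ne y\big],$$

$$\mathrm{Risk}^{\rm wk}_{\mathcal A}(\mathcal S,D)=\mathbb E_{(x,y)\sim D}\sup_{\mathcal S'\in\mathcal A(\mathcal S)}\Pr_\omega\big[\mathsf{Lrn}_\omega(\mathcal S')(x)\ne y\big].$$

The first adversary knows $\omega$, and the second, *weak* one does not. A *universal certifying learner* outputs a budget along with each label, and on every training set no attack within that budget changes the label. Its certified correctness $\mathrm{CCor}_{\mathcal A}$ is the probability over $(x,y)\sim D$ that the label is correct and certified for the budget of $\mathcal A$. Averaging over $\mathcal S\sim D^m$ and $\omega$ gives

$$\mathbb E\,\mathrm{Risk}^{\rm wk}_{\mathcal A}\le\mathbb E\,\mathrm{Risk}_{\mathcal A}\le 1-\mathbb E\,\mathrm{CCor}_{\mathcal A}.\qquad\Diamond$$

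**Definition 2.2 (Transport function).** A pair $\{h,h'\}$ is an *$(x,r)$-edge* if $h(x)\ne h'(x)$ and $\rho(h,h')\le r$. Let $\pi$ be a finitely supported prior on $\mathcal H$. A *matching* assigns nonnegative weights to the $(x,r)$-edges so that the total weight at each $h$ is at most $\pi(h)$. Let $M_r(\pi,x)$ be the largest total weight of a matching, and let

$$T(r)=T_{\mathcal H,\mu}(r)=\sup_\pi\ \mathbb E_{x\sim\mu}\,M_r(\pi,x).$$

The *tolerance* of $(\mathcal H,\mu)$ is $\sup\{\eta\le 1/2:T(2\eta)\le 1/10\}$. $\Diamond$

The function $T$ takes values in $[0,1/2]$. It is nondecreasing both in $r$ and in the class.

**Definition 2.3 (Covers).** An *$r$-cover* is a function $c:\mathcal H\times\mathcal X\to[0,\infty)$ with $c(h,x)+c(h',x)\ge1$ for every $x$ and every $(x,r)$-edge $\{h,h'\}$. Its *load* is $\sup_h\mathbb E_x\,c(h,x)$. $\Diamond$

## 3 Our results

We first determine the optimal error and evaluate it for natural classes. We then compare it with other complexity measures, and finally remove the assumption that $\mu$ is known.

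### 3.1 The optimal error

**Lemma 3.1 (Duality and rounding).**

1. Every $r$-cover has load at least $T(r)$.
2. If $\mathcal H$ is finite, then $M_r(\pi,x)$ is the minimum of $\sum_h\pi(h)c(h,x)$ over $[0,1]$-valued $r$-covers, and some such cover has load $T(r)$.
3. For a $[0,1]$-valued $r$-cover $c$ and $\theta\in(0,1)$, let
$$A_+(x)=\{h:h(x)=1,\ c(h,x)<\theta\},\qquad A_-(x)=\{h:h(x)=-1,\ c(h,x)<1-\theta\}.$$
Then $\rho(h,h')>r$ for all $h\in A_+(x)$ and $h'\in A_-(x)$. For uniform $\theta$, we have $\Pr_\theta[h\notin A_{h(x)}(x)]=c(h,x)$.

*Proof.* For any matching $\gamma$ and cover $c$,

$$\sum_{\{h,h'\}}\gamma(h,h')\le\sum_{\{h,h'\}}\gamma(h,h')\big(c(h,x)+c(h',x)\big)\le\sum_h\pi(h)c(h,x).$$

Averaging over $x$ proves Part 1.

The first claim of Part 2 is linear programming duality. For the second, group the instances into finitely many cells according to their labels under all of $\mathcal H$. The $[0,1]$-valued covers that are constant on cells form a polytope, and its constraints involve one cell at a time. The minimax theorem gives

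$$\min_c\max_\pi\ \mathbb E_x\sum_h\pi(h)c(h,x)=\max_\pi\ \mathbb E_x\,M_r(\pi,x).$$

In Part 3, any $h\in A_+(x)$ and $h'\in A_-(x)$ have $c(h,x)+c(h',x)<1$, so they do not form an edge. The last claim is immediate. ∎

**Theorem 3.2 (Optimal error under targeted poisoning).** *Let $0<\zeta<\eta<1/2$, $m\ge\zeta^{-2}\ln(2N(\zeta)/\zeta)$ and $b=\lfloor\eta m\rfloor$. Let $\mathcal A$ be any of $\mathrm{Flip}_b$, $\mathrm{Rep}_b$, $\mathrm{Add}_{2b}$, $\mathrm{Rem}_{2b}$.*

1. *There is a universal certifying learner with $\mathbb E\,\mathrm{CCor}_{\mathcal A}\ge1-T(2\eta+4\zeta)-2\zeta$ for every target in $\mathcal H$.*
2. *Every learner has $\mathbb E\,\mathrm{Risk}^{\rm wk}_{\mathcal A}\ge T(2\eta-4\zeta)-\zeta$ for some target in $\mathcal H$.*

*Hence, if $T$ is continuous at $2\eta$, the minimax values of $\mathbb E\,\mathrm{Risk}^{\rm wk}_{\mathcal A}$, $\mathbb E\,\mathrm{Risk}_{\mathcal A}$ and $1-\mathbb E\,\mathrm{CCor}_{\mathcal A}$ all tend to $T(2\eta)$ as $m\to\infty$, for each of the four attacks.*

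*Proof.* **The learner.** Let $r=2\eta+4\zeta$, and let $\mathcal N$ be a smallest $\zeta$-net. By Lemma 3.1, the class $\mathcal N$ has a $[0,1]$-valued $r$-cover of load at most $T(r)$. The learner's randomness is a uniform $\theta$, which defines sets $A_\pm(x)\subseteq\mathcal N$. These sets do not depend on the training data.

Given a training set and an instance $x$, let $e_y$ be the smallest number of training mistakes made by a hypothesis in $A_y(x)$, with $e_y=\infty$ if the set is empty. The learner outputs the label $y$ with the smaller $e_y$, breaking ties towards $+1$.

**Certification.** The learner certifies the budget of $\mathcal A$ if $e_{-y}>e_y+2b$, and otherwise certifies $0$. Reordering changes neither count. Replacing or relabeling $b$ examples changes each count by at most $b$. Adding $2b$ examples raises each count by an amount in $[0,2b]$, and removing $2b$ lowers each by such an amount. In every case a lead of more than $2b$ survives, so the certificate is valid on all training sets.

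**Correctness.** Let $h^*$ be the target and let $\bar h\in\mathcal N$ be within $\zeta$ of it. By Hoeffding's inequality, with probability at least $1-\zeta$ the empirical error of every $h\in\mathcal N$ is within $\zeta$ of $\rho(h,h^*)$. Let $y=h^*(x)$. With probability at least $1-\zeta-T(r)$ over $x$ and $\theta$, we have $\bar h\in A_y(x)$.

Suppose both events hold. Then $e_y\le2\zeta m$. Every hypothesis in $A_{-y}(x)$ is at distance more than $r$ from $\bar h$, so $e_{-y}>(r-2\zeta)m$. Thus $e_{-y}-e_y>2\eta m\ge2b$, and the correct label is certified. This proves Part 1.

**The attack.** Now let $r=2\eta-4\zeta$, and fix any learner. Let $\ell(h,x)$ be its weak adversarial loss at $(x,h(x))$, averaged over $\mathcal S\sim D_h^m$. We show that $\ell/(1-\zeta)$ is an $r$-cover.

Let $\{h,h'\}$ be an $(x,r)$-edge. Draw $m$ instances, and let $\mathcal S_h$ and $\mathcal S_{h'}$ be their two labelings. With probability at least $1-\zeta$, the set $I$ of positions where these differ has size at most $(r+\zeta)m\le2b$. Here we used $\zeta m\ge1$. In that case some training set lies in both $\mathcal A(\mathcal S_h)$ and $\mathcal A(\mathcal S_{h'})$:

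- For $\mathrm{Flip}_b$ and $\mathrm{Rep}_b$, split $I$ into two parts of size at most $b$, and label one by $h$ and the other by $h'$.
- For $\mathrm{Rem}_{2b}$, remove the examples in $I$.
- For $\mathrm{Add}_{2b}$, include each instance in $I$ with both labels.

On this common set, the probabilities of disagreeing with $h(x)$ and with $h'(x)$ sum to $1$. Hence $\ell(h,x)+\ell(h',x)\ge1-\zeta$. By Lemma 3.1,

$$\sup_h\mathbb E_x\,\ell(h,x)\ge(1-\zeta)T(r)>T(r)-\zeta.\qquad∎$$

**Remark 3.3 (Deterministic learners).** Fixing $\theta=1/2$ gives a deterministic learner with $2T$ in place of $T$, by Markov's inequality. If $\mu$ has no atoms, nothing is lost: take $\theta$ to be a function of $x$ that is uniformly distributed on each cell of $\mathcal N$.

### 3.2 Linear and rotation-invariant classes

We begin with the example of Gao et al. (2021), whose lower bound applied to proper learners.

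**Theorem 3.4 (Halfspaces on the sphere).** *Let $\mu$ be uniform on $\mathbb S^{d-1}$ with $d\ge2$, and let $\mathcal H=\{x\mapsto\operatorname{sign}(w\cdot x):w\in\mathbb S^{d-1}\}$. For $0<r\le1/2$,*

$$T(r)=\tfrac12\Pr_{x\sim\mu}\big[|x_1|\le\sin\pi r\big].$$

In particular, for $\eta=\kappa/\sqrt d$ and $d\to\infty$, the optimal error tends to $\Pr[0\le Z\le2\pi\kappa]$, where $Z$ is a standard Gaussian.

*Proof.* The distance between two halfspaces is the angle between their normals divided by $\pi$. Both ends of an $(x,r)$-edge therefore lie within angle $\pi r$ of the equator $x^\perp$. So $c(w,x)=\frac12\mathbf 1[|w\cdot x|\le\sin\pi r]$ is an $r$-cover, which gives the upper bound.

For the lower bound, partition the sphere into finitely many pieces of angular diameter at most $\pi\zeta$, where $\zeta<r/2$. Choose one representative in each piece, and use the measures of the pieces as the prior. Fix $x$, and let $M$ be the value of the best matching. By Lemma 3.1, some threshold $\theta$ gives sets $A_\pm(x)$ of total prior mass at least $1-M$.

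Let $B_\pm$ be the set of $w$ with $\pm w\cdot x>0$ whose representative lies in $A_\pm(x)$. Each of these sets has measure at most $1/2$, and the angle between them is at least $t=\pi(r-2\zeta)$. Their total measure is at least $1-M-o(1)$ as $\zeta\to0$, uniformly in $x$.

Let $F$ be the distribution function of the latitude $\arcsin(w\cdot x)$. We claim that $B_+\cup B_-$ misses measure at least $F(t)-1/2$. Write the measure of $B_-$ as $F(-s)$ with $s\ge0$.

If $s\ge t$, the claim follows because $B_+$ has measure at most $1/2$. If $s<t$, then by Fact A.1 the open $t$-neighborhood of $B_-$ has measure at least $F(t-s)$, and it avoids $B_+$. So the missing measure is at least $F(t-s)-F(-s)$. This is at least $F(t)-F(0)$, because the density of the latitude is even and nonincreasing away from zero.

Thus $M\ge F(t)-1/2-o(1)$. Letting $\zeta\to0$ completes the proof. ∎

For other classes we construct matchings from exchangeable pairs.

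**Lemma 3.5.** *Let $(h,h',x)$ be random, with $x\sim\mu$ independent of $h$, and suppose $(h',h,x)$ has the same law. Then for all $r'>r$,*

$$T(r')\ge\tfrac12\Pr\big[h(x)\ne h'(x)\text{ and }\rho(h,h')\le r\big].$$

*Proof.* Round $h$ and $h'$ by a fixed rule to elements $\bar h$ and $\bar h'$ of a $\zeta$-net, where $2\zeta\le r'-r$. Each rounding changes the label of $x$ with probability at most $\zeta$. Let $\pi$ be the law of $\bar h$. Give each $(x,r')$-edge $\{g,g'\}$ with $g(x)=1$ the weight $\Pr[\bar h=g,\ \bar h'=g'\mid x]$.

Given $x$, both $\bar h$ and $\bar h'$ have law $\pi$, so this is a matching. By symmetry, its expected weight is half the probability that $\{\bar h,\bar h'\}$ is an $(x,r')$-edge. Now let $\zeta\to0$. ∎

**Theorem 3.6 (Linear classes under arbitrary distributions).** *Let $\phi:\mathcal X\to\mathbb R^n$ be any feature map, let $\mathcal H=\{\operatorname{sign}(w\cdot\phi):w\in\mathbb R^n\}$, and let $\mu$ be arbitrary. Let $\tau(k)$ be the minimum of $\mu\{\phi\notin V\}$ over subspaces $V$ of dimension at most $k$. For every integer $k\ge1$ and every $r>0$,*

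$$T(3/\sqrt k)\ge\tau(k)/4\qquad\text{and}\qquad T(r)\le\tau(k)/2+Ckr.$$

So a linear model, such as a polynomial threshold function or the last layer of a network, has small error at a dimension-free budget exactly when most of its features lie in a subspace of bounded dimension. Both rates occur. The sphere has tolerance of order $1/\sqrt n$, and the uniform distribution on $n$ basis vectors has tolerance of order $1/n$.

*Proof.* **Lower bound.** The map $V\mapsto\mu\{\phi\in V\}$ is upper semicontinuous on each Grassmannian. So we may choose $V$ to maximize $\mu\{\phi\in V\}-\dim(V)/k$. The maximum is nonnegative, which gives $\dim V\le k$ and hence $\mu\{\phi\notin V\}\ge\tau(k)$.

Let $\psi(x)$ be the projection of $\phi(x)$ onto $V^\perp$. Let $\nu$ be the image of $\mu$, restricted to $\{\psi\ne0\}$, under $\psi/\|\psi\|$. Comparing $V$ with $V+W$ shows that $\nu(W)\le\dim(W)/k$ for every subspace $W\subseteq V^\perp$. By Proposition A.4, there is an invertible map $B$ such that $u(x)=B\psi(x)/\|B\psi(x)\|$ satisfies

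$$\int_{\psi(z)\ne0}(v\cdot u(z))^2\,d\mu(z)\le\frac2k\quad\text{for every unit vector }v.\tag{1}$$

Let $g$ be a standard Gaussian in $V^\perp$, independent of $x$. If $\psi(x)\ne0$, let $g'$ be the reflection of $g$ in $u(x)^\perp$, and otherwise let $g'=g$. The hypotheses $h=\operatorname{sign}(g\cdot B\psi)$ and $h'=\operatorname{sign}(g'\cdot B\psi)$ belong to $\mathcal H$ and satisfy the assumptions of Lemma 3.5.

Fix $x$ with $\psi(x)\ne0$. Almost surely $h(x)\ne h'(x)$. At a point $z$ with $\psi(z)\neq0$, let $s=|u(x)\cdot u(z)|$. The reflection turns $u(z)$ through the angle $2\arcsin s$, so $h$ and $h'$ disagree at $z$ with probability $\frac2\pi\arcsin s\le s$. They agree wherever $\psi=0$.

By (1) and Cauchy–Schwarz, $\mathbb E[\rho(h,h')\mid x]\le\sqrt{2/k}$. So $\rho(h,h')\le2\sqrt{2/k}<3/\sqrt k$ with conditional probability at least $1/2$, and Lemma 3.5 gives the bound.

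**Upper bound.** Let $V$ attain $\tau(k)$, and let $p=1-\tau(k)$, which we may assume is positive. Instances with $\phi\notin V$ contribute at most $\tau(k)/2$ to $T(r)$. On the remaining instances the class has VC dimension at most $k$, and conditioning on them increases distances by a factor of at most $1/p$. By Fact A.3, they contribute at most $p\cdot Ckr/p$. ∎

The barrier does not depend on linearity. Call $f:\mathbb S^{n-1}\to\{\pm1\}$ *$\Gamma$-smooth* if, for every $t$, a uniformly random pair of points at angle $t$ gets different labels with probability at most $\Gamma t$. For example, any function of $k$ homogeneous halfspaces is $(k/\pi)$-smooth.

**Theorem 3.7 (Rotation-invariant classes).** *Let $\mu$ be uniform on $\mathbb S^{n-1}$ with $n\ge2$. Suppose $\mathcal H$ is closed under orthogonal transformations and contains a $\Gamma$-smooth function $f$. Then for all $r>0$,*

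$$T(r)\ge\frac{\operatorname{Var}f}{4}-\frac{\pi\Gamma}{2r\sqrt n}.$$

*Proof.* Draw independently a Haar orthogonal matrix $O$ and points $x,z'\sim\mu$. Let $z=Ox$, and let $R$ be the reflection that swaps $z$ and $z'$. Set $h=f\circ O$ and $h'=f\circ RO$.

Given $x$, the points $z$ and $z'$ are independent and uniform. Given all three, $O$ is uniform among the matrices sending $x$ to $z$, and $RO$ is uniform among those sending $x$ to $z'$. Since $R^2=I$, the pair $(h,h')$ is exchangeable given $x$. Moreover,

$$\Pr[h(x)\ne h'(x)]=\Pr[f(z)\ne f(z')]=\operatorname{Var}(f)/2.$$

The unit normal $u$ of $R$ is uniform, and $R$ moves an independent point $v\sim\mu$ through the angle $2\arcsin|u\cdot v|\le\pi|u\cdot v|$. The law of $(v,Rv)$ is orthogonally invariant, so smoothness gives

$$\mathbb E\,\rho(h,h')=\Pr[f(v)\ne f(Rv)]\le\pi\Gamma/\sqrt n.$$

The theorem follows from Markov's inequality and Lemma 3.5, applied to radii increasing to $r$. ∎

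### 3.3 Limits of simpler characterizations

It is natural to ask whether $T$ can be replaced by something like the VC dimension or the metric entropy. We first show that vulnerability need not be visible in any subclass of bounded size.

**Theorem 3.8 (Vulnerability has no small witness).** *For every $p\in(0,1/4)$, $\varepsilon>0$ and $N$, there are a finite class $\mathcal H$ of parity functions and a product distribution $\mu$ with the following properties.*

1. *$T_{\mathcal H,\mu}(p)\ge1/2-\varepsilon$.*
2. *Every $\mathcal H'\subseteq\mathcal H$ with $|\mathcal H'|\le N$ has $T_{\mathcal H',\mu}(r)\le2r$ for all $r>0$.*

*Proof.* Let $\Delta$ be sufficiently large in terms of $p$ and $\varepsilon$. Take a finite connected $\Delta$-regular graph $(V,E)$ with girth greater than $N^2/p$. Such graphs exist for every degree and girth (Erdős and Sachs, 1963). Fix a vertex $v_0$.

For $P\subseteq E$, let $\partial P$ be the set of vertices that have odd degree in $P$. Let $\mathcal P_v$ be the family of all $P$ with $\partial P=\{v_0\}\triangle\{v\}$. These families are distinct cosets of the cycle space, so they are disjoint and of equal size.

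An instance is a random set $x\subseteq E$ containing each edge independently with probability $p$. The class consists of the functions $h_P(x)=(-1)^{|P\cap x|}$ for $P\in\bigcup_v\mathcal P_v$. Its distances are

$$\rho(h_P,h_Q)=\tfrac12\big(1-(1-2p)^{|P\triangle Q|}\big).\tag{2}$$

**The whole class is vulnerable.** Let $K=(1+\varepsilon)p\Delta$. Give weight $1/K$ to each edge of $x$ whose endpoints both have degree at most $K$ in $x$. The total weight at each vertex is at most $1$. By the law of large numbers, its expectation tends to $1/(1+\varepsilon)$ as $\Delta\to\infty$, at a rate that does not depend on the graph.

For an edge $e=\{v,v'\}\in x$, the map $P\mapsto P\triangle\{e\}$ is a bijection between $\mathcal P_v$ and $\mathcal P_{v'}$. It changes the label of $x$ and moves each hypothesis by distance $p$. Give each resulting pair the weight of $e$ divided by $|\mathcal H|$. This is a matching for the uniform prior, and its total weight is half the average weight at a vertex. Part 1 follows.

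**Small subclasses are robust.** Since $T\le1/2$, we may assume $r<1/4$. By (2), there is an integer $\ell\le1/p$ such that $\rho(h_P,h_Q)\le r$ exactly when $|P\triangle Q|\le\ell$, and $1-(1-2p)^\ell\le2r$.

Link two members of $\mathcal H'$ if $|P\triangle Q|\le\ell$. Consider one connected component, and fix a member $P_0$ of it. Every member $P$ has $|P\triangle P_0|\le N\ell$. The union of these symmetric differences has at most $N^2\ell$ edges, which is less than the girth, so it is a forest.

If $P_0\in\mathcal P_w$ and $P\in\mathcal P_v$, then $\partial(P\triangle P_0)=\{w\}\triangle\{v\}$. Hence $P\triangle P_0$ is the path from $w$ to $v$ in this forest. Let $L(P)$ be its last $\ell$ edges, or all of them if it is shorter.

Two paths that start at the same vertex of a forest differ only in final segments. So linked members satisfy $P\triangle Q\subseteq L(P)\cup L(Q)$. If they disagree at $x$, then $x$ meets $P\triangle Q$. It follows that $c(h_P,x)=\mathbf 1[x\cap L(P)\ne\emptyset]$ is an $r$-cover of $\mathcal H'$. Its load is at most $1-(1-p)^\ell\le2r$. ∎

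Say that a parameter $\dim(\mathcal H,\mu)$ has *bounded witnesses* if there is a function $s$ such that, whenever $\dim(\mathcal H,\mu)\ge k$, some subclass of size at most $s(k)$ also has $\dim\ge k$. The VC dimension, the Littlestone dimension and packing numbers all have this property.

**Corollary 3.9 (No dimension characterizes tolerance).** *There is no parameter with bounded witnesses such that, along every sequence of pairs $(\mathcal H,\mu)$, the tolerance tends to zero if and only if the parameter tends to infinity.*

*Proof.* Take the classes of Theorem 3.8 with $p=\varepsilon=1/N$. Their tolerance tends to zero, so such a parameter would tend to infinity. For each $k$, choose $N\ge s(k)$ for which the parameter is at least $k$, and pass to a witness. Along these witnesses the parameter tends to infinity, but the tolerance stays at least $1/40$. ∎

This leaves open global properties of the metric $\rho$, such as the existence of a prior with concentration of measure. The next theorem determines how much the entire metric can reveal. Its first part uses Gaussian smoothing, a standard tool in Lipschitz extension and in certification (Cohen, Rosenfeld and Kolter, 2019).

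**Theorem 3.10 (The metric determines the budget up to $\sqrt d$).**

1. *Let $(\mathcal H,\mu)$ and $(\mathcal H',\mu')$ be isometric finite classes with $d=\ln|\mathcal H|>0$, and let $r,\varepsilon>0$. If $T_{\mathcal H',\mu'}(r)\le\varepsilon$, then $T_{\mathcal H,\mu}(\varepsilon^2r/\sqrt d)\le4\varepsilon$.*
2. *For every $\varepsilon\in(0,1)$ and every large odd $n$, there are isometric classes of size $2^n$ with $T_{\mathcal H',\mu'}(\varepsilon/4)\le\varepsilon$ and $T_{\mathcal H,\mu}(2/\sqrt n)\ge(1-\varepsilon)/2$.*

*Proof.* **Part 1.** Round an optimal $r$-cover of $\mathcal H'$ as in Lemma 3.1, and define

$$\Phi_h(x,\theta)=\min\{1,\ \rho(h,A_-(x))/r\}.$$

Here the distance to the empty set is infinite. This function equals $0$ when $h\in A_-(x)$ and $1$ when $h\in A_+(x)$. Taking $L_2$ norms over $x$ and $\theta$, we get

$$\|\Phi_h-\Phi_g\|\le\min\{1,\rho(h,g)/r\},\qquad\|\Phi_h-\Phi_g\|^2\ge\rho(h,g)-2\varepsilon.\tag{3}$$

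These inequalities involve only the metric, so we may now index the vectors $\Phi_h$ by $\mathcal H$.

Let $G$ be a standard Gaussian in their span, and let $\sigma=\varepsilon/\sqrt{8d}$. Let $\hat h\in\mathcal H$ index the vector nearest to $\Phi_h+\sigma G$, with ties broken by a fixed rule. Then $\|\Phi_{\hat h}-\Phi_h\|^2\le2\sigma\langle G,\Phi_{\hat h}-\Phi_h\rangle$. The right side has expectation at most $2\sigma\sqrt{2d}=\varepsilon$, by the usual bound on the maximum of $e^d$ Gaussians. By (3), the function $q(h,x)=\Pr_G[\hat h(x)\ne h(x)]$ satisfies $\mathbb E_x\,q(h,x)\le3\varepsilon$.

Let $\{h,g\}$ be an $(x,\varepsilon^2r/\sqrt d)$-edge. The Gaussians centered at $\Phi_h$ and $\Phi_g$ have total variation distance at most $\|\Phi_h-\Phi_g\|/(\sigma\sqrt{2\pi})\le2\varepsilon$. Hence $q(h,x)+q(g,x)\ge1-2\varepsilon$, and $q+\varepsilon$ is a cover of load at most $4\varepsilon$.

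**Part 2.** Index both classes by $a\in\{\pm1\}^n$, and write $\chi_S(a)=\prod_{i\in S}a_i$. Each instance space is a disjoint union of a light part of mass $\varepsilon$ and a heavy part of mass $1-\varepsilon$.

- In both light parts, the instance is a set $S\subseteq[n]$ containing each index independently with probability $p=1/(\varepsilon\sqrt n)$. Its label is $\chi_S(a)$.
- In the heavy part of $\mathcal H'$, the instance is a uniform $z\in\{\pm1\}^n$. Its label is $\mathrm{Maj}(a_1z_1,\dots,a_nz_n)$.
- In the heavy part of $\mathcal H$, the instance is a set $S$ drawn with probability equal to the squared Fourier coefficient $\widehat{\mathrm{Maj}}(S)^2$. Its label is $\chi_S(a)$.

By Parseval's identity, the labels given by $a$ and $a'$ have correlation $\sum_S\widehat{\mathrm{Maj}}(S)^2\chi_S(a)\chi_S(a')$ on both heavy parts. So the classes are isometric.

In $\mathcal H$, a heavy instance $S$ is nonempty because majority is balanced. Negating the coordinate $\min S$ of $a$ changes its label. This moves the hypothesis by at most $1/\sqrt n+\varepsilon p=2/\sqrt n$, since each variable has influence at most $1/\sqrt n$ on majority. Under the uniform prior we obtain a matching of weight $1/2$ at every heavy instance.

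In $\mathcal H'$, suppose $a$ and $a'$ differ in $j$ coordinates and are at distance at most $\varepsilon/4$. The light part forces $(1-2p)^j\ge1/2$, so $2j\le\varepsilon\sqrt n$. If they disagree at a heavy instance $z$, then $|a\cdot z|$ and $|a'\cdot z|$ are both at most $\varepsilon\sqrt n$. So we get an $(\varepsilon/4)$-cover by taking $c=1/2$ on the light part and $c=\frac12\mathbf 1[|a\cdot z|\le\varepsilon\sqrt n]$ on the heavy part. By the central limit theorem, its load is at most $\varepsilon$ for large $n$. ∎

### 3.4 Unknown instance distributions

Gao et al. (2021) remark that one could ask a learner to compete with the best adversarial risk of a learner tailored to the distribution. We study the version in which the competitor knows $\mu$ but not the target. Our learner knows neither. It may receive $u$ *trusted* unlabeled instances from $\mu$, which the adversary can see but cannot change.

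**Theorem 3.11 (The cost of not knowing the distribution).**

1. *Let $\mathcal H$ have VC dimension $d\ge1$, let $\eta,\varepsilon\in(0,1/2)$, and let $\mathcal A$ be as in Theorem 3.2. Suppose*
$$m,u\ \ge\ C\Big(d\ln\frac1\eta+\ln\frac1\varepsilon\Big)\Big(\frac1\eta+\frac1{\varepsilon^2}\Big).$$
*Then a single learner has $\mathbb E\,\mathrm{Risk}_{\mathcal A}\le T_{\mathcal H,\mu}(47\eta)+3\eta+\varepsilon$ for every $\mu$ and every target. Against label flipping, it needs no trusted instances.*
2. *For every $d$ and $a\in(0,1/4]$, there are a class of VC dimension $d$ and a family of distributions, each with $T_{\mathcal H,\mu}(r)\le2r/a$ for all $r>0$, for which the following holds. If $u\le d/(4a)$ and $m$ is large, then every learner has expected weak risk at least $1/4$ for some distribution in the family and some target, under removal or replacement of $2m/d$ examples.*

With $a=1/4$, a learner that knows $\mu$ tolerates a constant fraction of replacements, while one with no trusted data tolerates only $O(1/d)$. No larger gap is possible, because a fraction of order $1/d$ can always be tolerated (Fact A.3). On this family a constant fraction of label flips is still tolerable, so the equivalence of attacks in Theorem 3.2 fails when $\mu$ is unknown.

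With $a=10^4\eta$, the two parts show that $\tilde\Theta(d/\eta)$ trusted instances are necessary and sufficient for small constant $\varepsilon$, throughout the range $2/d\le\eta\le1/40000$.

*Proof.* **Part 1.** Given $x$, let $\hat\mu$ be the empirical distribution of the trusted instances together with $x$, and let $\hat\rho$ be its distance. The restriction of $\mathcal H$ to these points is finite. The learner proceeds as follows.

1. Compute an optimal $22\eta$-cover $c$ for $\hat\mu$, by a rule that depends only on $\hat\mu$. Round it to sets $A_\pm(x)$ with a uniform $\theta$.
2. Find $\hat h\in\mathcal H$ with the fewest mistakes on the poisoned training set.
3. Output $y$ if $A_y(x)$ has a member within $\hat\rho$-distance $11\eta$ of $\hat h$. At most one label qualifies. If none does, output $+1$.

Call the samples *good* if the inequalities of Fact A.2 hold for both the clean training instances and $\hat\mu$. For large $C$, this fails with probability at most $\varepsilon/4$.

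Let $h^*$ be the target. Under each of the four attacks, $\hat h$ makes at most $2b$ mistakes on the clean set. So on good samples $\rho(\hat h,h^*)\le5\eta$ and $\hat\rho(\hat h,h^*)\le11\eta$, whatever the adversary does. The prediction is then correct whenever $h^*\in A_{h^*(x)}(x)$. Conditioned on $\hat\mu$, the point $x$ has law $\hat\mu$. Therefore

$$\mathbb E\,\mathrm{Risk}_{\mathcal A}\le\mathbb E\,c(h^*,x)+\varepsilon/4\le\mathbb E\,T_{\mathcal H,\hat\mu}(22\eta)+\varepsilon/4.\tag{4}$$

To bound the right side, take an $\eta$-net $\mathcal N$ for $\mu$ as in Fact A.2, and write $\bar h$ for the net point nearest to $h$. Let $c_0$ be an optimal $[0,1]$-valued $47\eta$-cover of $\mathcal N$ under $\mu$. On good samples, $\hat\rho(h,g)\le22\eta$ implies $\rho(\bar h,\bar g)\le47\eta$. Hence

$$c_1(h,z)=c_0(\bar h,z)+\mathbf 1[h(z)\ne\bar h(z)]$$

is a $22\eta$-cover for $\hat\mu$. Its second term has $\hat\mu$-average at most $3\eta$. By Hoeffding's inequality and a union bound over $\mathcal N$, except with probability $\varepsilon/4$ its first term has $\hat\mu$-average at most $T_{\mathcal H,\mu}(47\eta)+\varepsilon/4$ for every $h$. Together with (4) and Lemma 3.1, this proves the bound.

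The argument never used independence between the trusted instances and the training set. Under label flipping, the training instances themselves can serve as the trusted ones.

**Part 2.** The instances are the indices $i\in[d]$ and the triples $(i,s,\xi)$, where $s\in\{\pm1\}$ and $\xi$ is a function $\{\pm1\}^d\to\{\pm1\}$. For $w\in\{\pm1\}^d$, define

$$h_w(i)=w_i,\qquad h_w(i,s,\xi)=\begin{cases}1&\text{if }s=w_i,\\ \xi(w)&\text{otherwise.}\end{cases}$$

This class has size $2^d$ and shatters $[d]$. For $\sigma\in\{\pm1\}^d$, the distribution $\mu_\sigma$ draws $i$ and $\xi$ uniformly. It outputs $(i,\sigma_i,\xi)$ with probability $a$, and $i$ otherwise.

Fix $\sigma$, and let $\delta(w)$ be the fraction of coordinates where $w$ differs from $\sigma$. If $w\ne w'$ and $w_i\ne\sigma_i$, then $h_w$ and $h_{w'}$ disagree on half of the triples $(i,\sigma_i,\xi)$. So $\rho(h_w,h_{w'})\ge a\delta(w)/2$, and both ends of every $(x,r)$-edge have $\delta\le2r/a$. It follows that

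$$c(h_w,x)=\mathbf 1\big[\delta(w)\le2r/a\text{ and }h_w(x)\ne h_\sigma(x)\big]$$

is an $r$-cover. Its load is at most $2r/a$, because $\rho(h_w,h_\sigma)\le\delta(w)$.

Now draw $\sigma$ uniformly, and use the distribution $\mu_\sigma$ with the target $h_\sigma$. With probability $1-a\ge3/4$, the test instance is an index $i$. The adversary removes all training examples with index $i$, including triples, or replaces each of them by a fixed example. There are at most $2m/d$ of these with probability $1-o(1)$. With probability at least $1-ua/d\ge3/4$, no trusted instance is a triple with index $i$.

Conditioned on these events, $\sigma_i$ is uniform and independent of the learner's input. So the average weak risk is at least $\frac12\cdot\frac34\cdot\frac34-o(1)>\frac14$. ∎

## References

- G. Arzhantseva, E. Guentner and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 2012.
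- J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Regularization and optimal multiclass learning. *COLT*, 2024.
- M.-F. Balcan, A. Blum, S. Hanneke and D. Sharma. Robustly-reliable learners under poisoning attacks. *COLT*, 2022.
- S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.
- G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 1991.
- A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- B. Chornomaz, Y. Koren, S. Moran and T. Waknine. Agnostic learning under targeted poisoning: optimal rates and the role of randomness. arXiv:2506.03075, 2025.
- J. Cohen, E. Rosenfeld and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.
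- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.
- J. Gao, A. Karbasi and M. Mahmoody. Learning and certification under instance-targeted poisoning. *UAI*, 2021.
- A. Golovnev, D. Pál and B. Szörényi. The information-theoretic value of unlabeled data in semi-supervised learning. *ICML*, 2019.
- S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel and S. Moran. On optimal learning under targeted data poisoning. *NeurIPS*, 2022.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA*, 1995.
- D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.
- A. Levine and S. Feizi. Deep partition aggregation: provable defenses against general poisoning attacks. *ICLR*, 2021.
- Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
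- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.
- D. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 1987.
- W. Wang, A. Levine and S. Feizi. Lethal dose conjecture on data poisoning. *NeurIPS*, 2022.

## A Useful facts

**Fact A.1 (Lévy's isoperimetric inequality; see Matoušek, 2002).** Among measurable subsets of the sphere with a given positive measure, a cap has the smallest angular $t$-neighborhood, for every $t>0$.

**Fact A.2 (Haussler, 1995; Li, Long and Srinivasan, 2001).** Let $\mathcal H$ have VC dimension $d\ge1$, and let $\eta,\delta\in(0,1/2)$. Under every distribution, $\ln N(\eta)\le Cd\ln(1/\eta)$. Moreover, take a sample of size at least $C(d\ln(1/\eta)+\ln(1/\delta))/\eta$. With probability at least $1-\delta$, its empirical distance satisfies $\hat\rho\le2\rho+\eta$ and $\rho\le2\hat\rho+\eta$ on all pairs of hypotheses.

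**Fact A.3 (Hanneke et al., 2022).** For every class of VC dimension $d\ge1$ and every $\eta\in(0,1)$, some learner has expected risk $O(d\eta)$ under $\mathrm{Rep}_{\lfloor\eta m\rfloor}$ attacks that keep the examples in place, for all realizable distributions and all large $m$. The replacement attack in Theorem 3.2 does not reorder examples, so $T(r)\le Cdr$ for every $\mu$ and every $r>0$.

The next statement is a one-sided form of the radial isotropic position of Tyler (1987) and Forster (2002). We include a proof for general measures.

**Proposition A.4.** *Let $\nu$ be a measure of total mass at most $1$ on the unit sphere of $\mathbb R^n$, with $\nu(W)\le\dim(W)/k$ for every subspace $W$. There is an invertible $B$ such that, for every unit vector $v$,*

$$\int\Big(v\cdot\frac{Bz}{\|Bz\|}\Big)^2d\nu(z)\le\frac2k.$$

*Proof.* There is $\gamma\in(0,1)$ such that $\nu\{z:\operatorname{dist}(z,W)<\gamma\}\le\frac{3}{2k}\dim W$ for all subspaces $W$. Otherwise, a convergent subsequence of counterexamples with $\gamma\to0$ would give a subspace that violates the hypothesis.

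For symmetric matrices $0\prec P\preceq I$, define

$$\Psi(P)=\int\ln(z^\top Pz)\,d\nu(z)-\frac2k\ln\det P.$$

Let $W_s$ be the span of the eigenvectors of $P$ with eigenvalue less than $s$. Since $z^\top Pz\ge s\operatorname{dist}(z,W_s)^2$,

$$\int\ln\frac{\gamma^2}{z^\top Pz}\,d\nu\le\int_0^1\nu\{z^\top Pz<\gamma^2s\}\frac{ds}s\le\frac3{2k}\int_0^1\dim W_s\,\frac{ds}s=-\frac3{2k}\ln\det P.$$

Hence $\Psi(P)\ge2\ln\gamma-\frac1{2k}\ln\det P$, which tends to infinity as $P$ becomes singular. So $\Psi$ has a minimizer $P$. Let $B=P^{1/2}$.

For a unit vector $v$ and $t\in[0,1)$, the matrix $B(I-tvv^\top)B$ is feasible. The derivative of $\Psi$ along this path at $t=0$ is

$$\frac2k-\int\Big(v\cdot\frac{Bz}{\|Bz\|}\Big)^2d\nu(z),$$

and it must be nonnegative. ∎
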